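# Optimal Directed Teaming under Bounded Rationality: A Sharp Transition from Leaders to Equal Weights in Large Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents learn to coordinate by log-linear learning over symmetric links, the best use of a weight budget is the uniformly weighted complete graph. This paper asks what the symmetry requirement costs. We maximize the stationary probability of unanimous coordination over all directed teams with $N$ agents and total weight $N$. The task difficulty per agent $t\in(1/2,1)$ is fixed, the rationality $\beta$ is bounded away from zero, and $N\to\infty$. The optimal team changes abruptly at
$$\beta_c=\frac1t\log\frac{N\log N}{2t\log\log N}.$$
For every fixed $\varepsilon>0$ and large $N$, if $\beta\ge\beta_c+\varepsilon$, the uniform complete graph is the unique optimum. If $\beta\le\beta_c-\varepsilon$, every optimal team directs all but a vanishing fraction of its weight to at most two agents, and to a single agent when $\beta\ge2\log3$. For fixed $\beta$, a star with asymmetric weights is optimal up to a power of $\log N$ and outperforms every symmetric team by a factor exponential in $N$.

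## I. Introduction

A link in a team of boundedly rational agents has two effects. It raises the stakes for the agent who listens, which makes that agent less likely to err. It also transmits the errors of the agent being listened to. With symmetric weights, each agent is heard exactly as much as it listens. With directed weights, the designer can make one agent unusually reliable and let everyone else listen to it.

Wang, Anubi and Vasconcelos [1] showed that the uniform complete graph is an optimal symmetric team. They impose symmetry because it makes the game an exact potential game, which yields a Gibbs distribution and a convex design problem. We remove this constraint and determine, for large teams, when their solution survives. It remains exactly optimal above an explicit rationality threshold, at which the probability of miscoordination is asymptotic to $2t\log\log N/\log N$. Below the threshold, provided rationality is bounded away from zero, every optimal team has one or two leaders. The star was the worst of the three sparsity patterns tested in [1]. At fixed rationality, it becomes nearly optimal among all networks once the two directions of a link may carry different weights.

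### A. Related Literature

Log-linear learning (LLL) was introduced by Blume [2]. The closest work to ours is [1]. For undirected unweighted graphs, the optimality of regular networks is studied in [3], and in [4] for small rationality and, through a Gaussian approximation, for large teams. These papers rely on the Gibbs formula and favor evenly spread connectivity. The formula also fails when agents differ in rationality. For that case, [5] optimizes a different objective, mean adoption, over symmetric graphons. We keep the finite, nonreversible chain and the unanimity objective. We know of no earlier characterization of optimal directed teams for this objective.

Leadership is known to be optimal in other models. Dessein, Galeotti and Santos [6] show that scarce attention should be focused on a few leaders when a team must both adapt to shocks and coordinate. Directed hierarchies are also optimal for linear synchronization [7]. Neither result concerns stationary probabilities of a learning process.

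Our bounds trace revisions backward in time, an idea familiar from information percolation [8]. We also use the return-time formula for stationary distributions [9] and the all minors matrix tree theorem [10].

### B. Notation

Let $n=N-1$, $\Lambda=\log\log N$, $\sigma(x)=1/(1+e^{-x})$ and $\phi(x)=e^x-1-x$. The relative entropy between Bernoulli distributions is $D(\cdot\|\cdot)$. An action profile $a\in\{0,1\}^N$ is identified with the set $S$ of agents playing $1$.

Unless stated otherwise, asymptotic notation refers to $N\to\infty$ along an arbitrary sequence of teams and rationalities $\beta=\beta_N\ge\beta_0>0$. Cases are separated by passing to subsequences. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

### C. Organization

Section II sets up the problem and proves a bound valid for every team. Section III treats rationality below the threshold, and Section IV treats rationality above it. Section V considers a connectivity penalty and bounded weights. Section VI concludes.

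## II. Directed Network Coordination Games

### A. Definition and preliminary properties

A *team* is a nonnegative $N\times N$ matrix $\mathbf W$ with zero diagonal, where $w_{ij}$ is the weight that agent $i$ gives to agent $j$. As in [1], the payoffs are
$$U_i(a)=a_i\sum_j w_{ij}(a_j-t),$$
where $t=\theta/N$ is the task difficulty per agent. We fix $t\in(1/2,1)$, so the target equilibrium is $S=\emptyset$. The case $t\in(0,1/2)$ follows by exchanging the actions and replacing $t$ with $1-t$.

### B. Log-linear learning

Put $J_{ij}=\beta w_{ij}$ and $u_i=t\sum_jJ_{ij}$. At each step a uniformly chosen agent $i$ revises, and plays $1$ with probability
$$q_i(S)=\sigma\Big(\sum_{j\in S}J_{ij}-u_i\Big)\ \ge\ p_i:=\sigma(-u_i).$$
The chain is irreducible for every team, so no connectivity constraint is needed. Let $\mu(\mathbf W)$ be the stationary probability of $\emptyset$.

Until Section IV we use the continuous-time version, which has the same stationary distribution. Each agent revises at the times of an independent rate-one Poisson clock. Each revision carries an independent uniform *mark* in $[0,1]$, and its outcome is $1$ when the mark is below $q_i(S)$.

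### C. Optimization problem

The dynamics depend only on $\beta\mathbf W$, so we normalize the budget and solve
$$\text{maximize }\ \mu(\mathbf W)\quad\text{subject to}\quad\sum_{i,j}w_{ij}=N. \tag{1}$$
A solution exists by compactness. The *share* of agent $j$ is $\frac1N\sum_iw_{ij}$. In a symmetric team no share exceeds $1/2$. The uniform team $\mathbf W_0$ has all off-diagonal weights equal to $1/n$. Define
$$u=t\beta,\qquad p=\sigma(-u),\qquad\lambda=Np,\qquad z=\lambda\beta/2,\qquad b=e^{\beta/n}.$$
The $u_i$ have mean $u$. Problem (1) is equivalent to minimizing the *loss*
$$X(\mathbf W)=\log\frac{(1-p)^N}{\mu(\mathbf W)}.$$

**Proposition 1.** *Let $k$ be binomial with parameters $N,p$. Every feasible symmetric team satisfies*
$$X(\mathbf W)\ge X(\mathbf W_0)=\log\mathbf E\,b^{\binom k2}\ge pz.$$

*Proof.* The first inequality is the argument of [1, Theorem 1]. On symmetric teams, $1/\mu$ is a sum of exponentials of linear functions of $\mathbf W$, so averaging over relabelings cannot increase it. Under $\mathbf W_0$, a set of size $k$ has Gibbs weight
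$$\nu_k=e^{-uk}b^{\binom k2}.$$
This gives the equality, and Jensen's inequality gives the last bound. ∎

For directed teams we need a substitute for the Gibbs formula. Put
$$\gamma_{ij}=\log(1-p_i+p_ie^{J_{ij}})\ge p_iJ_{ij},\qquad\Gamma_j=\sum_i\gamma_{ij}.$$
Independently for all ordered pairs, and independently of the dynamics, let $i$ *consult* $j$ with probability $1-e^{-\gamma_{ij}}$.

Observe the stationary process at time $0$, and let $-T_i$ be the time of the last revision of $i$. A revision is *in force* until the same agent revises again. Let $K_j$ count the revisions of $j$, other than its last, that are in force at time $-T_i$ for some $i$ consulting $j$.

**Proposition 2.** *Every feasible team satisfies*
$$X(\mathbf W)\ge\sum_jD(p\|p_j)+Y,\qquad Y:=-\log\mathbf E\exp\Big(-\sum_jp_jK_j\Big)\ge0. \tag{2}$$

*Proof.* Call a revision of $j$ *bad* if its mark is below $p_j$ and it is not the last revision of $j$. Let $S_i$ be the set of agents with a bad revision in force at time $-T_i$. These agents play $1$ at that time. The sets $S_i$ do not depend on the marks of the last revisions, and $q_i$ is increasing. Hence
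$$\mu\le\mathbf E\prod_i\big(1-q_i(S_i)\big).$$

The function $y\mapsto\log(1-p_i+p_ie^y)$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Therefore
$$1-q_i(S)=\frac{1-p_i}{1-p_i+p_i\exp(\sum_{j\in S}J_{ij})}\le(1-p_i)\prod_{j\in S}e^{-\gamma_{ij}}.$$
It follows that $\mu/\prod_i(1-p_i)$ is at most the probability that no agent $i$ consults a member of $S_i$. Given the clocks and consultations, this probability is $\prod_j(1-p_j)^{K_j}\le\exp(-\sum_jp_jK_j)$.

Finally, $D(p\|p_j)=p(u_j-u)+\log\frac{1-p}{1-p_j}$, and the terms $u_j-u$ sum to zero. ∎

**Lemma 1.** *Condition on the consultations, and suppose $m\ge1$ agents consult $j$. Then $\mathbf P(K_j\ge1)\ge1/2$ and $\mathbf P(K_j<c\log m)\le Cm^{-c}$.*

*Proof.* The $m$ variables $T_i$ are independent exponentials, independent of the clock of $j$. If one of them exceeds $T_j$, then $K_j\ge1$. This proves the first claim.

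Let $L=\lfloor\frac14\log m\rfloor$. Except with probability $2Le^{-\sqrt m}$, each of the $2L$ unit intervals of $[-2L,0]$ contains one of the times $-T_i$. On that event, each $l\in\{0,\dots,L-1\}$ for which $j$ revises in $[-2l-1,-2l]$ contributes a different revision to $K_j$, namely one in force at a time $-T_i\in[-2l-2,-2l-1]$. The number of such $l$ is binomial with parameters $L$ and $1-1/e$. Hoeffding's inequality gives the second claim. ∎

## III. Main Results

The uniform team loses at least $pz$. A leader must avoid errors for the roughly $\log N$ time units that its followers need to revise. We will see that, for large $\beta$, this reliability costs about $p\Lambda$. The two losses agree at $\beta_c$, where $z\sim\Lambda$. Since $\beta\sigma(-t\beta)$ decreases for $\beta\ge4$, for fixed $\varepsilon>0$ we have
$$\beta_0\le\beta\le\beta_c-\varepsilon\ \Rightarrow\ \liminf\frac z\Lambda>1,\qquad\quad\beta\ge\beta_c+\varepsilon\ \Rightarrow\ \limsup\frac z\Lambda<1. \tag{3}$$

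**Theorem 1.** *Fix $t\in(1/2,1)$ and $\beta_0,\varepsilon>0$. Let $\beta_0\le\beta\le\beta_c-\varepsilon$, and let $\mathbf W^\star$ solve (1). As $N\to\infty$, some set of at most two agents has total share $1-o(1)$. Moreover:*

*(a) If $\beta\to\infty$, one agent has share $1-o(1)$, and $X(\mathbf W^\star)=(1+o(1))p\Lambda$.*

*(b) If $\beta$ is bounded, then*
$$1-o(1)\le\frac{X(\mathbf W^\star)}{p\Lambda}\le\min\Big\{2,\frac t{t-p}\Big\}+o(1).$$
*One agent has share $1-o(1)$ if $\limsup p<t/2$, which holds whenever $\beta\ge2\log3$.*

The proof combines explicit teams with two consequences of Proposition 2.

### A. Teams with leaders

**Lemma 2.** *(a) If $\beta\to\infty$ and $\beta=O(\log N)$, some feasible team has $X\le(1+o(1))p\Lambda$.*

*(b) If $\beta$ is bounded, some feasible team has $X\le(2+o(1))p\Lambda$, and some feasible team supported on a star has $X\le(\frac t{t-p}+o(1))p\Lambda$.*

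*Proof.* In each construction, $N'\sim N$ *followers* listen only to agent $1$ and divide the remaining budget equally. Suppose the other agents have total excess $\sum(u_i-u)=E$, with $0\le E=O(\Lambda)$. Then each follower has $p_i=p':=\sigma(-u+E/N')=(1+o(1))p$, and
$$(1-p')^{N'}\ge(1-p)^{N'}e^{-(1+o(1))pE}. \tag{4}$$

*A leader with a council.* Fix an integer $m\ge3$ with $m(t-\frac12)>t$. The council consists of $M=\lceil\Lambda+\beta\rceil$ disjoint cliques of size $m$, with internal weights $1/(m-1)$. The cliques evolve independently. In a clique, a set of size $k$ has Gibbs weight
$$\exp\Big(-\beta k\Big(t-\frac{k-1}{2(m-1)}\Big)\Big).$$
The coefficient of $-\beta$ is concave in $k$ and exceeds $t$ at $k=2$ and $k=m$. The partition function of a clique is thus $Z_m=1+me^{-u}+O(pe^{-c\beta})$, and
$$Z_m^{-M}\ge(1-p)^{mM}e^{-o(p\Lambda)}.$$
If the weight of each set of size $k$ is multiplied by $e^k$, the sum is at most $1+C_1p$, where $C_1$ depends only on $m$.

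Agent $1$ spreads its weight evenly over the council, with $u_1=u+\Lambda+C_1Mp$. Then $E=(1+o(1))\Lambda$, and $J_{1j}\le1$ for large $N$. The stationary probability that a revision of agent $1$ has outcome $1$ is therefore at most
$$q:=e^{-u_1}Z_m^{-M}(1+C_1p)^M\le\frac{2p}{\log N}Z_m^{-M}.$$

Let $T^*$ be the largest $T_i$ among the followers. It is independent of the council and agent $1$, and $\mathbf ET^*\le1+\log N$. Agent $1$ plays $1$ somewhere in $[-T^*,0]$ with probability at most $q(2+\log N)$. So, with probability at least $Z_m^{-M}(1-O(p))$, it plays $0$ throughout this interval and the whole council plays $0$ at time $0$. Given this event, all followers end at $0$ with probability $(1-p')^{N'}$. Now (4) proves (a).

*Two leaders.* Let $L=2\log N$. Agents $1$ and $2$ listen only to each other, with $u_1=u_2=\Lambda$. Their most likely state is $(0,0)$, so they occupy it at time $-L$ with probability at least $1/4$. They remain there until time $0$ with probability at least $\exp(-2Le^{-\Lambda})=e^{-4}$. All followers revise in $[-L,0]$ with probability at least $1-1/N$. Hence $\mu\ge c(1-p')^{N'}$, and (4) applies with $E\le2\Lambda$.

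*The star.* Fix a small $\eta>0$. Let $J_{1j}=d/n$ for all $j\ne1$, where $d=\Lambda/(t-p-3\eta)$. Consider three independent events.

1. Agent $1$ plays $0$ at time $-L$. This has probability at least $1/2$: the dynamics are monotone, increasing $t$ lowers every $q_i(S)$, and the two actions are interchangeable at $t=1/2$.
2. Agent $1$ does not revise during the first $\log(1/\eta)$ time units of $[-L,0]$, and all its marks in $[-L,0]$ exceed $e^{-\Lambda}$. This has probability at least $\eta e^{-2}$.
3. Every follower revises in $[-L,0]$, and its last mark exceeds $p'$. This has probability $(1-o(1))(1-p')^n$.

Call a follower *suspect* at a given time if it has not revised since $-L$, or if its mark in force is below $p'$. Condition on the three events and on the clock of agent $1$. At each revision of agent $1$ in $[-L,0]$, the followers are suspect independently, each with probability at most $p'+\eta\le p+2\eta$. The expected number of these revisions is at most $L$. By Hoeffding's inequality, with probability $1-o(1)$ the suspect fraction is at most $p+3\eta$ at all of them.

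As long as agent $1$ has stayed at $0$, only suspect followers can play $1$. At each of its revisions we then have $q_1\le e^{-d(t-p-3\eta)}=e^{-\Lambda}$, so it stays at $0$. All followers consequently end at $0$, and $\mu\ge c\eta(1-p')^n$. Apply (4) with $E\le td$, and let $\eta\to0$ slowly. ∎

### B. Teams with small loss

Throughout this subsection, $\mathbf W$ is any feasible team with $X=O(p\Lambda)$. Put $v_i=\log(p/p_i)$. The inequality $\log x\ge1-1/x$ gives
$$D(p\|p_i)\ge p\,\phi(-v_i). \tag{5}$$
By (2), $\sum_i\phi(-v_i)=O(\Lambda)$. Thus $\max_ip_i=O(p\Lambda)$, and the set $I=\{i:|v_i|\le N^{-1/4}\}$ omits only $O(\sqrt N\Lambda)$ agents.

The derivative of $-\log\sigma(-x)$ lies in $[1/2,1]$ for $x\ge0$, so $|u_i-u|\le2|v_i|$. Rows of $\mathbf W$ indexed by $I$ therefore have sum $1+O(N^{-1/4})$. Define
$$s_j=\frac1N\sum_{i\in I}w_{ij},\qquad s(H)=\sum_{j\in H}s_j.$$
The share of $j$ is at least $s_j$, and
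$$1-O(N^{-1/4})\le\sum_js_j\le1,\qquad\Gamma_j\ge2(1-N^{-1/4})zs_j. \tag{6}$$

**Lemma 3.** *If $\lambda\ge\sqrt N$, there is a set $H$ with $s(H)=1-o(1)$ and $X\ge(1-o(1))|H|p\Lambda$.*

*Proof.* Fix $\eta\in(0,1)$ and let $H=\{j:v_j\ge(1-\eta)\Lambda\}$. By (2) and (5), $X\ge|H|p((1-\eta)\Lambda-1)$. It suffices to prove $s(H^c)\to0$, since we can then let $\eta\to0$ slowly.

Suppose instead that $s(H^c)\ge c$. Because $p_i\sum_jJ_{ij}=p_iu_i/t\le1$, agent $i$ consults someone outside $H$ with probability at least $\frac12p_i\sum_{j\notin H}J_{ij}$. These events are independent, and their expected number is at least $c\sqrt N$. By Chebyshev's inequality, at least $N^{0.4}$ of them occur with probability $1-O(N^{-1/2})$.

For each such $i$, choose one consulted $j\notin H$. If some $j$ is chosen at least $N^{0.2}$ times, apply Lemma 1 to it. Otherwise, a greedy selection gives $cN^{0.2}$ vertex-disjoint pairs $(i,j)$. For these pairs, the events $T_i>T_j$ are independent, have probability $1/2$, and imply $K_j\ge1$. In both cases,
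$$\sum_{j\notin H}K_j\ge c\log N$$
except with probability $\delta=O(N^{-c})$.

Outside $H$ we have $p_j\ge p(\log N)^{\eta-1}$. With $x=cp(\log N)^\eta$, this gives
$$e^{-Y}\le\delta+(1-\delta)e^{-x}\le\exp(-x+\delta xe^x).$$
Since $\delta e^x\to0$, we get $Y\ge x/2$. This contradicts $X=O(p\Lambda)$. ∎

**Lemma 4.** *If $\lambda\le\sqrt N$, there are numbers $\ell_j\ge\log\big(1+\frac12(1-e^{-\Gamma_j})\big)$ such that*
$$\sum_j\big[\ell_j+\phi(\ell_j-v_j)\big]\le\big(1+O(N^{-1/3})\big)\frac Xp. \tag{7}$$
*Suppose also that $z\ge1/\Lambda$, and put $H=\{j:s_j\ge\Lambda^{-3}\}$ and $\bar z=\min\{z,2\Lambda\}$. Then, uniformly in $j$,*
$$\ell_j\ge(1-o(1))\Lambda\quad(j\in H),\qquad\ell_j\ge(1-O(\Lambda^{-2}))\bar zs_j\quad(j\notin H). \tag{8}$$

*Proof.* Let $m_j$ be the number of agents consulting $j$. The variables $h_j=\log_2(1+m_j)$ are independent. Put
$$G_j=\mathbf E\min\{K_j,h_j\},\qquad\ell_j=\log(1+G_j).$$
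Lemma 1 gives $G_j\ge\frac12(1-e^{-\Gamma_j})$ and $G_j\ge c\,\mathbf Eh_j$.

Let $F=\sum_jp_j\min\{K_j,h_j\}$ and $f=\mathbf EF$. Since $\max_jp_jh_j=O(p\Lambda\log N)$, independence gives
$$\mathbf EF^2\le\mathbf E\Big(\sum_jp_jh_j\Big)^2\le Cf^2+N^{-1/3}f.$$
For every $x\in[0,1]$, it follows that
$$Y\ge\mathbf E(1-e^{-xF})\ge xf\,(1-Cxf-N^{-1/3}).$$
If $f>N^{-1/3}$, the choice $xf=N^{-1/3}$ contradicts $Y=O(N^{-1/2}\Lambda)$. Hence $f\le N^{-1/3}$, and $x=1$ gives $f\le(1+O(N^{-1/3}))Y$. Now (7) follows from (2), (5) and the identity
$$\phi(-v_j)+e^{-v_j}G_j=\ell_j+\phi(\ell_j-v_j).$$

Assume $z\ge1/\Lambda$. Then $c\log N\le\beta\le C\log N$ and $\lambda\ge c/(\Lambda\log N)$. Let $j\in H$. Entries in rows of $I$ are at most $2$, so at least $Ns_j/4$ agents $i\in I$ have $w_{ij}\ge s_j/2$. Each consults $j$ with probability at least $\frac12\min\{1,p_i(e^{J_{ij}}-1)\}$. Thus
$$\mathbf Em_j\ge c\Lambda^{-3}\min\big\{N,\ \lambda(e^{\beta\Lambda^{-3}/2}-1)\big\}\ge\exp(c\Lambda^{-3}\log N).$$
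Chebyshev's inequality gives $G_j\ge c\Lambda^{-3}\log N$, which is the first bound in (8).

For $j\notin H$ we have $\bar zs_j\le2\Lambda^{-2}$. The second bound follows from (6) and $G_j\ge\frac12(1-e^{-\Gamma_j})$. ∎

### C. Proof of Theorem 1

Lemma 2 gives the upper bounds on $X(\mathbf W^\star)$, so Section III-B applies to $\mathbf W^\star$.

Suppose $\lambda\ge\sqrt N$, which includes the case of bounded $\beta$. The set $H$ in Lemma 3 is nonempty, so $X\ge(1-o(1))p\Lambda$. Comparison with the upper bounds gives $|H|\le2$. It gives $|H|=1$ if $\beta\to\infty$ or $\limsup t/(t-p)<2$. The latter condition is $\limsup p<t/2$, and $\beta\ge2\log3$ implies $p<1/4<t/2$.

Suppose $\lambda\le\sqrt N$, so that $\beta\to\infty$. By (6)–(8),
$$(1+o(1))\Lambda\ge\frac Xp\ge(1-o(1))\Lambda|H|+\bar z\,(1-s(H))-o(1).$$
By (3), $\liminf\bar z/\Lambda>1$, so $H$ is nonempty. It follows that $|H|=1$, $s(H)\to1$ and $X\sim p\Lambda$. ∎

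**Remark 1 (The cost of symmetry).** For fixed $\beta$, the optimal probability is $(1-p)^N(\log N)^{-\Theta(1)}$, and the star of Lemma 2 attains it up to a power of $\log N$. By Proposition 1, this star outperforms every symmetric team by a factor of at least
$$\exp\big(\tfrac12N\beta p^2-O(\log\log N)\big).$$

## IV. Exact Optimality of Equal Weights at High Rationality

Above the threshold, no asymmetric perturbation helps, however small it is.

**Theorem 2.** *Fix $t\in(1/2,1)$ and $\varepsilon>0$. There is $N_0$ such that, for all $N\ge N_0$ and all $\beta\ge\beta_c+\varepsilon$, the uniform team $\mathbf W_0$ is the unique solution of (1).*

*Proof.* Otherwise there is a sequence with $N\to\infty$, $\beta\ge\beta_c+\varepsilon$, $\mathbf W\ne\mathbf W_0$ and $X(\mathbf W)\le X(\mathbf W_0)$. We first show that no agent in $\mathbf W$ has much influence. We then compare the excursions of the two chains away from $\emptyset$.

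Here $u\ge\log N$ and $\lambda=O(\Lambda/\log N)$. Put $B=\exp(\beta N^{-1/3})$, so that $b^k\le B$ for $k\le\sqrt N+1$. If $\beta\le N^{1/4}$, then $B=1+O(N^{-1/12})$. Otherwise $NB=e^{o(\beta)}$, while $p\le e^{-\beta/2}$. In both cases $\lambda B^6\to0$.

**Step 1: The uniform team.** Let $\Pi_k=\binom Nk\nu_k$. We have
$$\Pi_k\le\frac{(2\lambda B)^k}{k!}\quad(k\le\sqrt N),\qquad\Pi_k\le e^{-c\beta k}\quad(k>\sqrt N). \tag{9}$$
The first bound is immediate. For $\sqrt N<k\le N/10$, use $\Pi_k\le(e\sqrt Ne^{-u+\beta/20})^k$ and $\sqrt Ne^{-u}\le e^{-\beta/4}$. For $k>N/10$, use $\Pi_k\le2^Ne^{-(t-1/2)\beta k}$.

Proposition 1 and the inequality $e^x-1\le xe^x$ give
$$X(\mathbf W_0)\le\mathbf E\big(b^{\binom k2}-1\big)\le\frac\beta{2n}(\lambda B)^2e^{\lambda B}+e^{-c\beta\sqrt N}.$$
Hence $X(\mathbf W_0)/p\le z+o(1)$. When $\beta>N^{1/4}$, we also get $X(\mathbf W_0)/p\le e^{-\beta/3}$.

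**Step 2: No agent is influential.** We claim that
$$\max_i|u_i-u|\to0,\qquad B^3\max_j\Gamma_j\to0. \tag{10}$$
Lemma 4 applies by Step 1. If $z<1/\Lambda$, then $X/p\to0$. In that case (7) gives $\max|v_j|\to0$ and $\Gamma_j\le CX/p$, and (10) follows from Step 1.

If $z\ge1/\Lambda$, then $B\to1$. The left side of (7) is at most $z+o(1)$, so (3) and (8) force $H=\emptyset$. The lower bounds in (8) then sum to $z-o(1)$, and each is at most $\Lambda^{-2}$. Thus $\max\ell_j\to0$ and $\sum_j\phi(\ell_j-v_j)\to0$, which again gives (10).

For $i\ne j$, put
$$\delta_{ij}=J_{ij}-\beta/n,\qquad r_i=u-u_i,\qquad A_i=\frac1n\sum_{j\ne i}e^{\delta_{ij}}.$$
Since $p_i(e^{J_{ij}}-1)\le2\Gamma_j$, we have $pe^{J_{ij}}\le\omega:=C(\max_j\Gamma_j+\sqrt p)$. So every $J_{ij}$ is at most $L:=\log(\omega/p)$, and $L\ge u/2$. By convexity,
$$\sum_j(e^{J_{ij}}-1)\le\frac{e^L}L\cdot\frac{u_i}t\le\frac{C\omega}p.$$
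Therefore $\lambda A_i\le\lambda+C\omega$, and
$$\lambda B^3\max_iA_i\to0. \tag{11}$$

**Step 3: The size of the perturbation.** Let $\bar q_k=\sigma(k\beta/n-u)$. Under $\mathbf W_0$, this is the value of $q_i(S)$ when $i\notin S$ and $|S|=k$. Note that $N\bar q_1\to0$. Define
$$R=\sum_ir_i^2,\qquad\Psi_i=\sum_{j\ne i}\phi(\delta_{ij}),\qquad\Psi=\sum_i\Psi_i,\qquad Q=pR+p\bar q_1\Psi>0.$$
We will reach a contradiction by proving
$$\frac1{\mu(\mathbf W)}-\frac1{\mu(\mathbf W_0)}\ge\Big(\frac12-o(1)\Big)Q. \tag{12}$$

For $i\notin S$, replacing $\mathbf W_0$ by $\mathbf W$ shifts the argument of $\sigma$ in $q_i(S)$ by
$$y_i(S)=r_i+\sum_{j\in S}\delta_{ij}.$$
The budget constraint makes these shifts average to zero over the pairs $(i,S)$ with any given $|S|$. Since $\delta_{ij}\ge-\beta$, we have $\delta_{ij}^2\le C\beta\phi(\delta_{ij})$, and so
$$y_*^2:=\max_{i,S}y_i(S)^2\le CN\beta p^{-2}Q. \tag{13}$$

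We have $\phi(x+y)=\phi(x)+\phi(y)+(e^x-1)(e^y-1)$ and $|e^x-1|\le C(\phi(x)+\sqrt{\phi(x)})$. Consequently,
$$|\phi(x+y)-\phi(x)|\le C\eta\,\phi(x)+Cy^2/\eta\qquad(|y|\le\eta\le1). \tag{14}$$
Call an array $(\alpha_{ij})$ *negligible* if $\max|\alpha_{ij}|\to0$ and $p\bar q_1\sum\alpha_{ij}^2=o(Q)$. By (14), such an array satisfies
$$p\bar q_1\sum_{i\ne j}\phi(\delta_{ij}+\alpha_{ij})=p\bar q_1\Psi+o(Q). \tag{15}$$
Sums of negligible arrays are negligible. The arrays $\alpha_{ij}=r_i$ and $\alpha_{ij}=r_j$ are negligible because $N\bar q_1\to0$.

**Step 4: Excursions.** We now use discrete time. A *history* is a finite sequence of revising agents and their outcomes, started from $\emptyset$, in which every subsequent state is nonempty. The empty sequence is included. Let $P(h)$ and $P_0(h)$ be the probabilities of a history $h$ under $\mathbf W$ and $\mathbf W_0$.

By the return-time formula [9], the total probability of the histories ending at $S$ is the stationary probability of $S$ divided by that of $\emptyset$. Under $\mathbf W_0$ it equals $\nu_{|S|}$, and in general $1/\mu(\mathbf W)=\sum_hP(h)$. Call a history *short* if its length is at most $T=\lceil N^3\beta\rceil$, and *long* otherwise.

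Under $\mathbf W_0$, the expected change of $|S|$ from $|S|=k$ is at most $\bar q_k-k/N$. The ratio $N\bar q_k/k$ is at most $2\lambda B$ for $1\le k\le\sqrt N$, and at most $e^{-\beta/4+\beta/9}$ for $\sqrt N<k\le N/10$. Starting from size $k$, the probability that the size stays in $[1,N/10]$ for $m$ steps is therefore at most
$$k\big(1-(1-o(1))/N\big)^m.$$
By stationarity and (9),
$$\sum_k\Pi_k\,\mathbf P_k(\text{the size exceeds }N/10\text{ by time }T)\le(T+1)\sum_{l>N/10}\Pi_l\le e^{-c\beta N}.$$
Let $\tau$ be the hitting time of $\emptyset$, and let $V_k=\sum_{m=0}^T\mathbf P_k(\tau>m)$, so that $V_0=0$. We obtain
$$\nu_kV_k\le(1+o(1))Nk\nu_k+e^{-c\beta N},\qquad\sum_{h\text{ long}}P_0(h)=\sum_{k\ge1}\Pi_k\mathbf P_k(\tau>T)\le e^{-c\beta N}. \tag{16}$$

**Step 5: Long histories.** Let $\mathbf M$ be the transition matrix restricted to nonempty states. Let $\alpha$ be the row vector of transition probabilities from $\emptyset$ to those states. Long histories have total probability
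$$Z_>(\mathbf W)=\alpha\,\mathbf M^{T}(\mathbf I-\mathbf M)^{-1}\mathbf 1,$$
where $\mathbf M^T$ is the $T$-th power.

By the all minors matrix tree theorem [10], the determinant of $\mathbf I-\mathbf M$ and the entries of its adjugate are sums, over spanning forests of the state space, of products of transition probabilities. Thus $Z_>$ is a ratio of polynomials in the numbers $q_i(S)$ and $1-q_i(S)$, with nonnegative coefficients and degree at most $d=T+2^N+1$.

Parametrize the segment from $\mathbf W_0$ to $\mathbf W$ by $[0,1]$. The logarithm of each of these numbers has first derivative bounded by $y_*$ and second derivative bounded by $y_*^2$. Hence $|(\log Z_>)''|\le Cd^2y_*^2$. The first derivative vanishes at $\mathbf W_0$, because $Z_>$ is invariant under relabeling and $\sum\delta_{ij}=0$. Using (13), (16) and $\beta\to\infty$, we get
$$Z_>(\mathbf W)-Z_>(\mathbf W_0)\ge-Ce^{-c\beta N}d^2y_*^2=-o(Q). \tag{17}$$

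For short histories, put $\mathcal L(h)=\log(P(h)/P_0(h))$ and write
$$\sum_{\text{short}}(P-P_0)=\sum_{\text{short}}P_0\mathcal L+\sum_{\text{short}}P_0\,\phi(\mathcal L). \tag{18}$$

**Step 6: The first sum in (18).** Consider a revision of $i$ with outcome $a\in\{0,1\}$, at which the other agents playing $1$ form a set $S$ of size $k$. It contributes
$$(a-\bar q_k)\,y_i(S)-D(\bar q_k\|q_i(S))$$
to $\mathcal L$. The first term cancels when we average over relabelings of $h$. The relative entropy equals $\log(1-\bar q_k+\bar q_ke^y)-\bar q_ky$ at $y=y_i(S)$. It is therefore at most $\min\{\bar q_k\phi(y),\,y^2/8\}$.

Split a history at this revision. The total $P_0$-weight with which revisions of type $(i,S)$ occur in short histories is at most
$$\frac{\nu_k+\nu_{k+1}}N\big[(1-\bar q_k)V_k+\bar q_kV_{k+1}\big]=\frac{\nu_kV_k+\nu_{k+1}V_{k+1}}N.$$
By (9), (13) and (16), the sizes $k>\sqrt N$ and the additive errors $e^{-c\beta N}$ contribute $o(Q)$ in total. The size $k=0$ contributes $O(p^2R)=o(Q)$.

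For $1\le k\le\sqrt N$ we have $\nu_{k+1}/\nu_k\le2pB\to0$, so the remaining weight is at most $(1+o(1))k\nu_k$. By (15), the size $k=1$ contributes at most
$$(1+o(1))\,p\bar q_1\sum_{i\ne j}\phi(\delta_{ij}+r_i)=p\bar q_1\Psi+o(Q).$$

For $2\le k\le\sqrt N$, fix $i$ and choose $S$ uniformly among the sets of size $k$ not containing $i$. Maclaurin's inequality gives $\mathbf E\exp(\sum_{j\in S}\delta_{ij})\le A_i^k$. Also $A_i=1+\bar\delta_i+\Psi_i/n$, where $\bar\delta_i=-r_i/(tn)$ is the mean of the $\delta_{ij}$. By (14) and the mean value theorem,
$$\mathbf E\,\phi(y_i(S))\le C\big(r_i^2+A_i^k-1-k\bar\delta_i\big)\le C\big(r_i^2+kA_i^{k-1}\Psi_i/n\big).$$
Since $\bar q_k\le2pB$, (9) and (11) show that these sizes contribute at most
$$CpB\sum_i\sum_{k\ge2}k\frac{(2\lambda B)^k}{k!}\Big(r_i^2+\frac{kA_i^{k-1}\Psi_i}n\Big)\le C\lambda^2B^3\,pR+C\lambda B^3\max_iA_i\;p^2\Psi=o(Q).$$
Altogether,
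$$\sum_{\text{short}}P_0\mathcal L\ge-p\bar q_1\Psi-o(Q). \tag{19}$$

**Step 7: The second sum in (18).** Its terms are nonnegative, so we may keep only the following disjoint classes of short histories.

- $\mathcal C_j$: the only change of state is $\emptyset\to\{j\}$.
- $\mathcal C_{ij}$: the first two changes are $\emptyset\to\{j\}\to\{i,j\}$, and at least one of $i,j$ does not revise afterward.

Since $x-1-\log x$ is convex, a class $\mathcal C$ contributes at least
$$P_0(\mathcal C)\,\phi\Big(\log\frac{P(\mathcal C)}{P_0(\mathcal C)}\Big).$$

Write $q_{ij}=q_i(\{j\})$. The chain leaves $\{j\}$ with probability $g_j/N$, where $g_j=1-p_j+\sum_{i\ne j}q_{ij}$. Let $\bar g$ be the value of $g_j$ under $\mathbf W_0$. Because $q_{ij}\le p_i+\gamma_{ij}$, (10) gives $\sum_{i\ne j}q_{ij}\to0$ and $g_j\to1$, uniformly in $j$. We have exactly
$$P(\mathcal C_j)=p_jf_1(g_j),\qquad P(\mathcal C_{ij})=p_jq_{ij}f_2(g_j),$$
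where
$$f_1(g)=\frac1N\sum_{m<T}\Big(1-\frac gN\Big)^m,$$
$$f_2(g)=\frac1{N^2}\sum_{m+l\le T-2}\Big(1-\frac gN\Big)^m\Big[2\Big(1-\frac1N\Big)^l-\Big(1-\frac2N\Big)^l\Big].$$
On $[1/2,2]$, these functions converge uniformly to $1/g$ and $3/(2g)$. Their derivatives are bounded by those of the untruncated sums.

Put $x_{ij}=\log(q_{ij}/\bar q_1)$. Then
$$x_{ij}=\delta_{ij}+r_i+\log\frac{1-q_{ij}}{1-\bar q_1}.$$
Both probabilities are $o(1)$, so the last term is $o(1)\min\{1,|\delta_{ij}+r_i|\}$. Its square is $o(1)(\phi(\delta_{ij})+r_i^2)$. Hence the array $(x_{ij}-\delta_{ij})$ is negligible.

The Cauchy–Schwarz inequality and $(e^{x/2}-1)^2\le\phi(x)$ give
$$\Big(\sum_{i\ne j}(q_{ij}-\bar q_1)\Big)^2\le2\sum_{i\ne j}(q_{ij}+\bar q_1)\cdot\bar q_1\sum_{i\ne j}\phi(x_{ij})=o(1)\,\bar q_1\sum_{i\ne j}\phi(x_{ij}).$$
With (15) and $|p_j-p|\le Cp|r_j|$, this shows that $p\sum_j(g_j-\bar g)^2=o(Q)$.

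The class $\mathcal C_j$ has $P_0(\mathcal C_j)\sim p$ and log-ratio $(1+o(1))r_j+O(|g_j-\bar g|)$. These classes contribute at least $\frac12pR-o(Q)$.

The class $\mathcal C_{ij}$ has $P_0(\mathcal C_{ij})\sim\frac32p\bar q_1$ and log-ratio $x_{ij}+O(|r_j|+|g_j-\bar g|)$. This differs from $\delta_{ij}$ by a negligible array. By (15), these classes contribute at least $\frac32p\bar q_1\Psi-o(Q)$.

Adding the two contributions to (17) and (19) gives (12), which contradicts $X(\mathbf W)\le X(\mathbf W_0)$. ∎

### A. Illustrative Example

The theorems are asymptotic, and $\log\log N$ grows slowly. At low rationality, however, a star already beats the uniform team with four agents. Let $\mathbf W_{\rm star}$ have $w_{i1}=1$ and $w_{1i}=1/n$ for $i\ne1$, with all other weights zero.

**Proposition 3.** *For fixed $N\ge4$ and $\beta\to0$,*
$$\frac{\mu(\mathbf W_{\rm star})}{\mu(\mathbf W_0)}=1+\frac{N(N-2)(N-3)}{128(N-1)}\beta^2+O(\beta^3).$$

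*Proof.* Let $\mathbf W$ have unit row sums and column sums $c_j$. Put $m_A=\mathbf E\prod_{i\in A}(1-2a_i)$, so that $2^N\mu=\sum_Am_A$. With $x=\beta/4$, stationarity gives
$$|A|\,m_A=x\sum_{i\in A}\Big[(2t-1)m_{A\setminus i}+\sum_jw_{ij}\,m_{(A\setminus i)\triangle\{j\}}\Big]+O(x^3).$$
To first order, $m_{\{j\}}=(2t-1)x$, $m_{\{j,k\}}=\frac12(w_{jk}+w_{kj})x$, and the higher moments vanish.

Divide by $|A|$ and sum over nonempty $A$. On the right, the coefficient of $x\,m_S$ for nonempty $S$ is a function of $N,t,|S|$ plus
$$\Big(\frac1{|S|}-\frac1{|S|+2}\Big)\sum_{i\notin S,\ j\in S}w_{ij}.$$
Insert the first-order values. Up to terms independent of $\mathbf W$ and an error $O(x^3)$, the quantity $2^N\mu$ equals
$$\frac{x^2}8\Big[\sum_jc_j^2-\sum_{j<k}(w_{jk}+w_{kj})^2\Big].$$
The bracket is $N(N-3)$ for the star and $N(N-3)/(N-1)$ for $\mathbf W_0$. Since $2^N\mu(\mathbf W_0)=1+O(\beta)$, the claim follows. ∎

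## V. Extensions

### A. Penalized connectivity

The objective in [1] charges for weight instead of fixing a budget. For large teams, it always selects a budget in the leader regime.

**Proposition 4.** *Fix $t\in(1/2,1)$ and $\beta,\rho>0$. Minimize $1/\mu(\mathbf W)+\frac\rho2\sum w_{ij}$ over all teams, with no upper bound on the weights. As $N\to\infty$, every minimizer directs a fraction $1-o(1)$ of its weight to one agent.*

*Proof.* A team of total weight $N\tilde\beta/\beta$ rescales to a feasible team for (1) at rationality $\tilde\beta$. Taking $t\tilde\beta=\log N$ in Lemma 2(a) gives objective value $O(1)+\rho N\log N/(2t\beta)$. A minimizer therefore has $t\tilde\beta\le\log N+o(1)$.

By Proposition 2, it also has $(1-\sigma(-t\tilde\beta))^{-N}=O(N\log N)$, so $\tilde\beta\to\infty$. A minimizer is optimal for its own budget, and Theorem 1(a) applies. ∎

### B. Bounded weights

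Suppose we add the constraint $w_{ij}\le1$ of [1] to problem (1). For large $N$, it is satisfied by $\mathbf W_0$, by the council team and by the star of Lemma 2. Lemmas 3 and 4 apply to every team with loss $O(p\Lambda)$. Hence Theorem 1(a), Theorem 2 and Remark 1 hold unchanged.

Only the two-leader construction is lost. For fixed $\beta$, the same proof shows that at most $t/(t-p)$ agents have total share $1-o(1)$. This is again a single agent when $p<t/2$.

## VI. Conclusions

For large teams with rationality bounded away from zero, the symmetry constraint costs nothing above $\beta_c+\varepsilon$ and excludes every optimal team below $\beta_c-\varepsilon$. At fixed rationality it costs an exponential factor in the probability of unanimity, and an asymmetric star recovers all of this factor except a power of $\log N$.

We have not determined the exact power of $\log N$ at fixed rationality, or whether two leaders are ever necessary when $p\ge t/2$. Our results concern exact unanimity, and other objectives, such as the mean fraction of coordinated agents, may favor different teams.
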